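# Minimal Generalized Structural Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized structural causal models describe the equilibria of $n$ coupled differential equations under all perfect interventions, but the known general construction uses one causal constraint for each of the $2^n$ intervention targets. In this work, we determine how many constraints are needed to return the correct equilibrium almost surely under each intervention, without additional variables. For every system with a continuous vector field and unique solutions, we characterize the possible activation sets and prove that the minimum is the chromatic number of a finite *conflict graph*. Under a tameness condition, a duality theorem describes the conflicts through randomized experiments and yields a necessary and sufficient condition for an ordinary structural causal model to exist. For the basic enzyme reaction with fixed rates and initial conditions that have a density, the minimum is four. Finally, suppose that the vector field is $C^1$, its parameters have a density, and its derivative with respect to them has rank at least $n-d$ everywhere. Then $n+(2n)^d$ constraints suffice, and the order $n^d$ is optimal in the worst case for each fixed $d\ge1$. For $d=0$ a structural causal model suffices.

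## 1 INTRODUCTION

Many processes in chemistry, biology and economics are modeled by differential equations but observed only after they have settled down. One would then like a static causal model that predicts where the system settles when some of its variables are held fixed.

If there is a globally stable equilibrium under each intervention, a possibly cyclic structural causal model (SCM) can serve this purpose [3, 4]. Blom and Mooij [1] showed that this may fail when the equilibrium depends on the initial conditions. They introduced generalized structural causal models (GSCMs), called causal constraints models in the published version [2]. In a GSCM each equation has an *activation set*, which lists the intervention targets under which it holds. Their main theorem [1, Theorem 2] states that every dynamical system has a GSCM representation. Its proof uses one constraint per target, and both papers point out that the resulting model is not parsimonious.

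Smaller models for particular systems are derived in [1, 2] from constants of motion. Later work characterized the expressive power of GSCMs [5] and studied a class of models between SCMs and GSCMs [6]. For variables with finitely many values, the axioms of composition and reversibility describe when an SCM with unique solutions exists [7, 8, 9]. But which activation sets does a given dynamical system need, and how many?

In this work, we strengthen the existence theorem of [1, 2] to an exact one. Theorem 2 characterizes all lists of activation sets with which a system can be represented, and identifies the least number of constraints as a chromatic number. The obstructions are *conflicts* between targets. Since a model may err on a different null set for each of uncountably many interventions, conflicts cannot be read off from single trajectories. For tame systems we prove that a pair is a conflict exactly when a single probability measure witnesses it.

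We illustrate this on the basic enzyme reaction with fixed rates and initial conditions that have a density. Here the six constraints of [1, 2] can be replaced by four, and not by three. We then turn to $C^1$ systems whose parameters have a density and move the vector field in all but $d$ directions. For fixed $d\ge1$, the worst-case number of constraints for these systems is $\Theta(n^d)$.

Several ideas are borrowed. Counterfactuals for continuous treatments are adjusted on null sets in [10]. The translation of a covering problem into graph coloring is familiar from rectangle covers [11]. Our duality is modeled on the null-set theorems of Arveson [12] and Kellerer [13], where the reference measures are fixed, whereas ours vary with the experiment. Section 4 uses BCH codes [14].

### 1.1 PRELIMINARIES

We write $[n]=\{1,\dots,n\}$ and call its subsets *targets*. The state space $\mathcal X=\prod_i\mathcal X_i$ is a product of open intervals, such as $\mathbb R^n$ or the positive orthant. The exogenous variables $\boldsymbol E=(K,X^0)$ consist of parameters and initial conditions. They have distribution $\mathbb P$ on $\mathcal E=\mathcal K\times\mathcal X$, where $\mathcal K\subseteq\mathbb R^m$ is open. We put $\Omega=\mathcal X\times\mathcal E$.

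#### 1.1.1 Generalized Structural Causal Models

Following [1], a GSCM $\mathcal M=(\mathcal X,G,\mathbb P)$ is given by a finite set $G$ of *causal constraints* $(g,A)$. Here $g:\Omega\to\mathbb R$ is Borel and the activation set $A$ is a family of targets. Let

$$Z_I=\{(x,e)\in\Omega:\ g(x,e)=0\text{ for all }(g,A)\in G\text{ with }I\in A\}.$$

A *solution* under $\mathrm{do}(I,\xi)$ is a random pair $(X,\boldsymbol E)$ with $\boldsymbol E\sim\mathbb P$ such that, almost surely, $X_I=\xi$ and $(X,\boldsymbol E)\in Z_I$. The intervened model $\mathcal M_{\mathrm{do}(I,\xi)}$ replaces each $A$ by $\{J:I\cup J\in A\}$ and adds the constraints $(x_i-\xi_i,\{J:i\notin J\})$ for $i\in I$. This restates [1, Definition 5].

As in [1, 4], an SCM may have cycles and self-loops. Writing its equations as $x_i=x_i+g_i(x,e)$ identifies SCMs with the GSCMs whose activation sets are

$$A_i=\{I:i\notin I\},\qquad i\in[n].\tag{1}$$

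Constraints with the same activation set can be merged by summing squares. The least number of constraints therefore counts the distinct invariance patterns that a model needs, and allowing vector-valued constraints does not change it.

#### 1.1.2 Dynamical Systems

A dynamical system $\mathcal D$ is given by $\dot x=f(x,e)$ and $x(0)=x^0$, where $e=(k,x^0)$ and $f:\Omega\to\mathbb R^n$ is continuous. In $\mathcal D_{\mathrm{do}(I,\xi)}$ we put $\dot x_i=0$ and $x_i(0)=\xi_i$ for $i\in I$.

Throughout, we assume that all these initial value problems have unique maximal solutions, as they do when $f$ is locally Lipschitz in $x$. The lifetime of the solution is then lower semicontinuous in $(\xi,e)$, and the solution is continuous in $(t,\xi,e)$ [15, Theorem V.2.1].

A solution *converges* if it exists for all $t\ge0$ and has a limit in $\mathcal X$. The *equilibrium set* of a target $I$ is

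$$Q_I=\{(x,e)\in\Omega:\text{ the solution of }\mathcal D_{\mathrm{do}(I,x_I)}\text{ at }e\text{ converges to }x\}.$$

It is Borel, because convergence can be tested at rational times. Note that $Q_{[n]}=\Omega$. For $i\notin I$ we have $f_i=0$ on $Q_I$, since the derivative of a convergent function cannot have a nonzero limit.

**Definition 1.** *(Representation)* A GSCM *represents* $\mathcal D$ if for every intervention $\mathrm{do}(I,\xi)$ and $\mathbb P$-almost every $e$,

$$\{x:x_I=\xi,\ (x,e)\in Z_I\}=\{x:x_I=\xi,\ (x,e)\in Q_I\}.$$

The right-hand side consists of the limit if there is one, and is empty otherwise. The definition follows the almost-sure formulation of [2], and the general construction in [1, 2] satisfies it. All lower bounds in this paper refer to this definition. Lemma 1 shows that it implies the three conclusions of [1, Theorem 2].

**Lemma 1.** *Let $\mathcal M$ represent $\mathcal D$, and let $\mathrm{do}(I,\xi)$ be an intervention.*

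- *If $\mathcal D_{\mathrm{do}(I,\xi)}$ converges almost surely, then its limit is a solution of $\mathcal M_{\mathrm{do}(I,\xi)}$, and every solution equals it almost surely.*
- *Otherwise $\mathcal M_{\mathrm{do}(I,\xi)}$ has no solution.*
- *Representation commutes with intervention: $\mathcal M_{\mathrm{do}(I,\xi)}$ represents $\mathcal D_{\mathrm{do}(I,\xi)}$.*

*Proof.* The first two claims are immediate from Definition 1. For the third, apply a further intervention $\mathrm{do}(J,\eta)$. In both the model and the system, the result is that of one intervention on $I\cup J$, with values $\eta$ on $J$ and $\xi$ on $I\setminus J$. □

## 2 CONFLICTS BETWEEN INTERVENTIONS

Suppose that a state is the equilibrium under all targets in a family $\mathcal J$, but not under a target $I$. A constraint that excludes this state should be active under $I$ and inactive under $\mathcal J$. However, the model need not treat a state correctly under a target for which that state almost never matters. The next two definitions make this precise.

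**Definition 2.** *(Negligible sets)* A Borel set $B\subseteq\Omega$ is *$I$-negligible* if for every $\xi\in\mathcal X_I$ and almost every $e$, it contains no point $(x,e)$ with $x_I=\xi$.

Borel subsets and countable unions of $I$-negligible sets are $I$-negligible. A GSCM represents $\mathcal D$ exactly when $Z_I\triangle Q_I$ is $I$-negligible for every $I$.

**Definition 3.** *(Conflicts)* For a possibly empty family of targets $\mathcal J$ and a target $I$, let

$$T(\mathcal J,I)=\Big(\bigcap_{J\in\mathcal J}Q_J\Big)\setminus Q_I,$$

where the empty intersection is $\Omega$.

- The pair $(\mathcal J,I)$ is a *conflict* if $T(\mathcal J,I)$ cannot be covered by sets $B_J$, $J\in\mathcal J\cup\{I\}$, where each $B_J$ is $J$-negligible.
- An activation set $A$ *resolves* the pair if $I\in A$ and $A\cap\mathcal J=\emptyset$.
- The *conflict graph* has the conflicts as vertices. Two conflicts $(\mathcal J,I)$ and $(\mathcal J',I')$ are adjacent if $I\in\mathcal J'$ or $I'\in\mathcal J$. We denote its chromatic number by $\chi(\mathcal D)$.

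In a conflict we have $I\notin\mathcal J$ and $I\ne[n]$, since otherwise $T(\mathcal J,I)$ is empty.

### 2.1 RELATION TO A GSCM

Lemma 2 shows that conflicts obstruct small models.

**Lemma 2.** *If a GSCM represents $\mathcal D$, then each conflict is resolved by one of its activation sets. In particular, it has at least $\chi(\mathcal D)$ constraints.*

*Proof.* Suppose that $(\mathcal J,I)$ is not resolved. Every constraint that is active under $I$ is then active under some $J\in\mathcal J$, so $\bigcap_{J\in\mathcal J}Z_J\subseteq Z_I$. Hence

$$T(\mathcal J,I)\subseteq(Z_I\setminus Q_I)\cup\bigcup_{J\in\mathcal J}(Q_J\setminus Z_J),$$

and the pair is not a conflict. Now color each conflict by a constraint that resolves it. No activation set resolves two adjacent conflicts, so the coloring is proper. □

### 2.2 WITNESSES OF A CONFLICT

Definition 3 asks that no cover exists. In this section we give a positive description.

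**Definition 4.** *(Witnesses)* A finite measure $\lambda$ on $\Omega$ is *$J$-free* if its image $\lambda_J$ under $(x,e)\mapsto(x_J,e)$ satisfies $\lambda_J\ll\pi\otimes\mathbb P$ for some probability measure $\pi$ on $\mathcal X_J$. A *witness* for $(\mathcal J,I)$ is a probability measure on $T(\mathcal J,I)$ that is $J$-free for all $J\in\mathcal J\cup\{I\}$.

The measure $\pi\otimes\mathbb P$ describes a randomized experiment, in which the intervention values are drawn independently of $\boldsymbol E$. Freeness says that $\lambda_J$ is a reweighting of such an experiment. It is preserved when $\lambda$ is restricted to a Borel set, and when $J$ is replaced by a subset.

**Example 1.** Consider the reversible reaction $\dot x_1=-\dot x_2=k_2x_2-k_1x_1$ on $(0,\infty)^2$, where the positive rates and initial conditions have a joint density. We have

$$Q_{\{1\}}=Q_{\{2\}}=\{k_1x_1=k_2x_2\},$$

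and $Q_\emptyset$ also requires $x_1+x_2=x_1^0+x_2^0$. Draw $X_1$ from an exponential distribution independently of $\boldsymbol E$, and put $X_2=K_1X_1/K_2$. Each of $X_1$ and $X_2$ has a density given $\boldsymbol E$. The law of $(X,\boldsymbol E)$ is therefore a witness for $(\{\{1\},\{2\}\},\emptyset)$. No witness has a constant $X$, because $K_1\xi_1=K_2\xi_2$ has probability zero for fixed $\xi$.

The following duality shows that for σ-compact sets, such measures are the only obstruction to a cover.

**Lemma 3.** *Let $T\subseteq\Omega$ be Borel and let $\mathcal F$ be a nonempty family of targets. Consider the statements:*

*(i) $T$ is covered by sets $B_J$, $J\in\mathcal F$, where each $B_J$ is $J$-negligible.*

*(ii) No probability measure on $T$ is $J$-free for all $J\in\mathcal F$.*

*Then (i) implies (ii). If $T$ is σ-compact, then (ii) implies (i).*

*Proof.* Let $B$ be $J$-negligible and let $\lambda_J\ll\pi\otimes\mathbb P$. The projection of $B$ to $\mathcal X_J\times\mathcal E$ is analytic, and hence universally measurable [16, Theorem 21.10]. Its section at every $\xi$ is $\mathbb P$-null, so it is $\pi\otimes\mathbb P$-null by Fubini's theorem. Thus $\lambda(B)=0$, which shows that (i) implies (ii).

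Now assume (ii). Property (i) is preserved by countable unions, so we may take $T$ compact and nonempty. Let $T_J$ and $T_{\mathcal E}$ be its projections to $\mathcal X_J$ and $\mathcal E$. Let $\Phi$ be the convex set of tuples $\varphi=(\varphi_J)_{J\in\mathcal F}$ of continuous functions $\varphi_J:T_J\times T_{\mathcal E}\to[0,1]$, with the uniform topology. Let $\Delta$ be the set of tuples $(\lambda,(\pi_J)_{J\in\mathcal F})$ of probability measures on $T$ and on the sets $T_J$. It is convex and weakly compact. Define

$$
\begin{aligned}
L(\varphi;\lambda,\pi)={}&\int_T\Big(1-\sum_{J\in\mathcal F}\varphi_J(x_J,e)\Big)_+d\lambda\\
&+\sum_{J\in\mathcal F}\int_{T_J\times T_{\mathcal E}}\varphi_J\,d(\pi_J\otimes\mathbb P).
\end{aligned}
$$

We first show that $\inf_\varphi L=0$ for each fixed $(\lambda,\pi)$. By the Lebesgue decomposition, there are $\pi_J\otimes\mathbb P$-null Borel sets $H_J$ outside which $\lambda_J\ll\pi_J\otimes\mathbb P$. The restriction of $\lambda$ to

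$$\{(x,e):(x_J,e)\notin H_J\text{ for all }J\in\mathcal F\}$$

is $J$-free for all $J\in\mathcal F$, so it vanishes by (ii). The indicator functions of the sets $H_J$ therefore give $L=0$. Approximating them in $L^1(\lambda_J+\pi_J\otimes\mathbb P)$ by continuous $[0,1]$-valued functions proves the claim.

The function $L$ is continuous and convex in $\varphi$, and continuous and affine on the compact convex set $\Delta$. Sion's minimax theorem [17] gives

$$\inf_\Phi\sup_\Delta L=\sup_\Delta\inf_\Phi L=0.$$

For $j\ge1$ choose $\varphi^j$ with $\sup_\Delta L(\varphi^j;\cdot)\le2^{-j}$. Taking point masses for $\lambda$ and the $\pi_J$, we obtain

$$\sum_{J\in\mathcal F}\varphi^j_J(x_J,e)\ge\tfrac12\quad\text{on }T,\qquad
\int_{T_{\mathcal E}}\varphi^j_J(\xi,e)\,d\mathbb P(e)\le2^{-j}\quad\text{for all }\xi\in T_J.$$

Let $B_J=\{(x,e)\in T:\sum_j\varphi^j_J(x_J,e)=\infty\}$. These Borel sets cover $T$ by the first inequality, and $B_J$ is $J$-negligible by the second. □

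In particular, a pair with a witness is a conflict, for every dynamical system.

### 2.3 TAME SYSTEMS

For the converse we need σ-compactness up to negligible sets.

**Definition 5.** *(Tameness)* A system is *tame* if for every $I$ there are σ-compact sets $R_I\subseteq Q_I$ and $R_I'\subseteq\Omega\setminus Q_I$ such that $\Omega\setminus(R_I\cup R_I')$ is $I$-negligible.

Lemma 4 shows that tameness allows multiple equilibria, oscillations and blow-up. It is proved in Section A of the supplementary material.

**Lemma 4.** *A system is tame in each of the following cases.*

*(i) Every $Q_I$ is closed in $\Omega$ or semi-algebraic.*

*(ii) There is a positive function $r$ with $r(t)\to0$ such that, under each intervention, almost every solution does one of the following:*

- *it converges with error $O(r(t))$;*
- *it has a finite lifetime;*
- *for some $\delta>0$ and all large $t$, it has diameter at least $\delta$ on $[t,t+1/r(t)]$.*

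*The constants in (ii) may depend on the intervention and on $e$.*

The function $r$ may decay arbitrarily slowly, for instance like $1/\log t$.

## 3 MINIMAL MODELS OF EQUILIBRIUM STATES

In this section we show that the lower bound of Lemma 2 is always attained. We first work out the running example of [1], and then prove the general result.

### 3.1 THE BASIC ENZYME REACTION

The concentrations $(S,E,C,P)\in(0,\infty)^4$ of substrate, enzyme, complex and product evolve by

$$
\begin{aligned}
\dot S&=k_0-k_1SE+k_{-1}C,\\
\dot C&=-\dot E=k_1SE-(k_{-1}+k_2)C,\\
\dot P&=k_2C-k_3P.
\end{aligned}
$$

Their initial values are $(s_0,e_0,c_0,p_0)$. We name five conditions:

$$
\begin{aligned}
a&:\ k_1SE=k_0+k_{-1}C, & u&:\ C+E=c_0+e_0,\\
b&:\ k_1SE=(k_{-1}+k_2)C, & v&:\ S-E=s_0-e_0,\\
p&:\ k_2C=k_3P.
\end{aligned}
$$

The system is represented by the six constraints in [1, (12)–(17)]; see also [2]. They impose $p$ when $P$ is not targeted, together with the conditions in the middle column of Table 1. We write targets as strings, so that $SE$ in a list of targets means $\{S,E\}$.

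*Table 1: Conditions imposed on $(S,E,C)$ under a target $I$.*

| $I\setminus\{P\}$ | Model of [1] | Model of Theorem 1 |
|---|---|---|
| $\emptyset$ | $a\wedge b\wedge u$ | $a\wedge b\wedge u\wedge\neg v$ |
| $C$ | $a\wedge b\wedge v$ | $a\wedge b\wedge v\wedge\neg u$ |
| $S$ | $b\wedge u$ | $b\wedge(u\vee(a\wedge v))$ |
| $E$ | $a\wedge b$ | $a\wedge b\wedge\neg u\wedge\neg v$ |
| $SE$, $SC$ | $b$ | $b\wedge\neg v\wedge(a\vee\neg u)$ |
| $EC$ | $a$ | $a\wedge\neg u$ |
| $SEC$ | none | none |

**Theorem 1.** *Let the rates be fixed and positive, and let the initial conditions have a joint density. Then the least number of constraints in a GSCM that represents the basic enzyme reaction is four.*

*Proof.* Take the following constraints, each encoded by the indicator of its failure:

- $a\wedge\neg u$, active when $I\setminus\{P\}\in\{C,E,EC\}$;
- $b\wedge\neg v\wedge(a\vee\neg u)$, active when $I\setminus\{P\}\in\{\emptyset,E,SE,SC\}$;
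- $b\wedge(u\vee(a\wedge v))$, active when $I\setminus\{P\}\in\{\emptyset,S,C\}$;
- $p$, active when $P\notin I$.

They give the last column of Table 1. We fix an intervention and compare the columns. Note that $a\wedge b$ forces $C=c^*:=k_0/k_2$ and $SE=\kappa:=(k_{-1}+k_2)c^*/k_1$.

In rows $\emptyset$ and $C$, the columns differ only at states satisfying $a,b,u,v$. Such a state requires $(c_0+e_0-c^*)(c_0+s_0-c^*)=\kappa$, which has probability zero. In row $S$ with value $\xi$, they differ only at states satisfying $a,b,v$. This requires $s_0-e_0=\xi-\kappa/\xi$, which also has probability zero. In rows $E$, $SE$, $SC$ and $EC$, the middle column and the intervention determine $(S,E,C)$ independently of the initial conditions. At that state $u$ and $v$ fail almost surely, so the columns again agree. Hence four constraints suffice.

For the lower bound, note that $\delta_x\otimes\mathbb P$ is free for every target. Choose positive states $x$ satisfying, respectively,

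$$\neg p,\qquad p\wedge\neg b,\qquad p\wedge b\wedge\neg a,\qquad p\wedge b\wedge a.$$

At each of them $u$ fails almost surely. By Table 1 they yield witnesses for

$$(\emptyset,SEC),\quad(\{SEC\},SEP),\quad(\{SEC,SEP\},ECP),\quad(\{SEC,SEP,ECP\},SP).$$

These four conflicts are pairwise adjacent, so Lemma 2 applies. □

### 3.2 GENERAL DYNAMICAL SYSTEMS

In the enzyme model, constraints could be shared between targets after some negligible states had been removed. Theorem 2 shows that this procedure always reaches the optimum.

**Theorem 2.** *Let $\mathcal D$ be a dynamical system with a continuous vector field and unique solutions under all interventions.*

*(a) There is a GSCM with prescribed activation sets $A_1,\dots,A_q$ that represents $\mathcal D$ if and only if every conflict is resolved by some $A_\ell$.*

*(b) The least number of constraints in a GSCM that represents $\mathcal D$ is $\chi(\mathcal D)$. A model of this size has all the properties in Lemma 1.*

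*(c) If $\mathcal D$ is tame, then a pair $(\mathcal J,I)$ is a conflict if and only if it has a witness.*

*Proof.* (a) Necessity is Lemma 2. For sufficiency, call a pair *unresolved* if no $A_\ell$ resolves it. An unresolved pair $(\mathcal J,I)$ is not a conflict, so we can fix a cover of $T(\mathcal J,I)$ as in Definition 3. For each target $J$, let $N_J$ be the union of the sets $B_J$ in these finitely many covers. It is $J$-negligible. Put

$$
g_\ell(x,e)=\begin{cases}0&\text{if }(x,e)\in\bigcup_{J\in A_\ell}(Q_J\setminus N_J),\\1&\text{otherwise.}\end{cases}
$$

We show that $Z_I\triangle Q_I\subseteq N_I$ for every $I$. By construction $Q_I\setminus N_I\subseteq Z_I$, so $Q_I\setminus Z_I\subseteq N_I$. Now let $z\in Z_I\setminus Q_I$, and put

$$\mathcal J=\{J:z\in Q_J\setminus N_J\}.$$

Since $z\in Z_I$, every $A_\ell$ that contains $I$ meets $\mathcal J$. Thus $(\mathcal J,I)$ is unresolved, and

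$$z\in T(\mathcal J,I)\subseteq N_I\cup\bigcup_{J\in\mathcal J}N_J.$$

By the definition of $\mathcal J$, this forces $z\in N_I$.

(b) Take a proper coloring of the conflict graph with $\chi(\mathcal D)$ colors. Let $A_\ell$ consist of the targets $I$ for which some conflict $(\mathcal J,I)$ has color $\ell$. If $(\mathcal J,I)$ has color $\ell$, then $I\in A_\ell$. Moreover $A_\ell\cap\mathcal J=\emptyset$, because $I\notin\mathcal J$ and no adjacent conflict has color $\ell$. So (a) gives a model with $\chi(\mathcal D)$ constraints. It is minimal by Lemma 2, and Lemma 1 applies to it.

(c) A pair with a witness is a conflict by Lemma 3. Suppose that $(\mathcal J,I)$ has no witness. The set $T'=R_I'\cap\bigcap_{J\in\mathcal J}R_J$ is a σ-compact subset of $T(\mathcal J,I)$. By Lemma 3 it is covered by $J$-negligible sets with $J\in\mathcal J\cup\{I\}$. The rest of $T(\mathcal J,I)$ is covered by the $J$-negligible sets $\Omega\setminus(R_J\cup R_J')$ for the same targets. Hence the pair is not a conflict. □

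The singletons $\{I\}$ with $I\ne[n]$ resolve every conflict. This special case of (a) recovers the theorem of [1, 2], and shows that $\chi(\mathcal D)\le2^n-1$. The following example attains this bound.

**Example 2.** Let $\dot x=\|x-k\|^2(\mathbf 1-x)$ on $\mathbb R^n$, with $X^0=0$ and $K$ uniform on $\{0,1\}^n$. Fix $I\ne[n]$ and let $k=\mathbf 1_I$ be its indicator vector. If the variables in $J$ are set to $1$, the state starts at $\mathbf 1_J$ and stays on the segment from there to $\mathbf 1$. For $J\ne I$ this segment avoids $k$, so the state converges to $\mathbf 1$. For $J=I$ it remains at $\mathbf 1_I$.

Since $e=(\mathbf 1_I,0)$ is an atom of $\mathbb P$, the point mass at $(\mathbf 1,e)$ is a witness for $(\{J:J\ne I\},I)$. These $2^n-1$ conflicts are pairwise adjacent.

### 3.3 WHEN DOES AN SCM SUFFICE?

Applying Theorem 2 to the activation sets (1) gives a version of the axioms of [7, 8] for real-valued equilibria.

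**Corollary 1.** *A tame system is represented by an SCM if and only if the following hold for all targets and all probability measures $\lambda$ on $\Omega$.*

- *(Composition) If $J\subseteq I$, $\lambda$ is $I$-free and $\lambda(Q_J)=1$, then $\lambda(Q_I)=1$.*
- *(Reversibility) If $\lambda$ is $J$-free and $J'$-free and $\lambda(Q_J\cap Q_{J'})=1$, then $\lambda(Q_{J\cap J'})=1$.*

*Proof.* The sets (1) leave $(\mathcal J,I)$ unresolved exactly when $\bigcap\mathcal J\subseteq I$, where $\bigcap\emptyset=[n]$. If either axiom fails, condition $\lambda$ on the complement of the set in its conclusion. This gives a witness for the unresolved pair $(\{J\},I)$ or $(\{J,J'\},J\cap J')$, so no SCM exists.

Conversely, suppose that the axioms hold and no SCM exists. By Theorem 2, some pair with $\bigcap\mathcal J\subseteq I$ has a witness $\lambda$. Since $I\ne[n]$, the family $\mathcal J$ is nonempty. Freeness passes to smaller targets, so repeated use of reversibility gives $\lambda(Q_{\bigcap\mathcal J})=1$. Composition then gives $\lambda(Q_I)=1$, which is impossible for a witness. □

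It would not be enough to require the axioms almost surely for each fixed choice of values. In Example 1 all their nontrivial premises then have probability zero, yet no SCM exists. Example 4 below shows that requiring them at every point of $\Omega$ would be too strong.

## 4 CONSERVATION LAWS

In this section we bound $\chi(\mathcal D)$ by a quantity that can be read off from the differential equations. We assume neither tameness nor stability.

**Definition 6.** *(Corank)* A system has *corank at most $d$* if $f=f(x,k)$ is $C^1$, the parameter vector $K$ has a Lebesgue density, and $\partial f/\partial k$ has rank at least $n-d$ on $\mathcal X\times\mathcal K$.

**Example 3.** A mass-action network on the positive orthant has $f(x,k)=\sum_jk_jx^{y_j}\nu_j$, with reaction vectors $\nu_j$. The columns of $\partial f/\partial k$ are positive multiples of the $\nu_j$. If the rate constants have a joint density, Definition 6 holds with

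$$d=n-\dim\operatorname{span}\{\nu_j\},$$

the number of independent linear conservation laws of the network. With this state space, only positive limits count as equilibria.

Let $V(x,k)=\{i:f_i(x,k)\ne0\}$. On $Q_I$ we have $V\subseteq I$. Lemma 5 shows that $V$ almost surely misses at most $d$ elements of $I$, so an equilibrium reveals its target up to $d$ errors.

**Lemma 5.** *If $\mathcal D$ has corank at most $d$, then $\{(x,e):|V(x,k)|<|I|-d\}$ is $I$-negligible for every $I$.*

*Proof.* Fix $x_I=\xi$ and put $s=n-|I|$. At a point of this set, at least $s+d+1$ components of $f$ vanish. The corresponding rows of $\partial f/\partial k$ have rank at least $s+1$. Hence there is a set $W$ of $s+1$ indices such that $f_W=0$ and $\partial f_W/\partial k$ has full row rank.

For each $W$, the points $(x_{[n]\setminus I},k)$ with these two properties form a $C^1$ submanifold of $\mathbb R^{s+m}$ of dimension $m-1$. Its projection to $\mathbb R^m$ is Lebesgue null. Since $K$ has a density, it almost surely avoids these finitely many projections. □

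The remaining errors can be corrected by a code.

**Theorem 3.** *Let $\mathcal D$ have corank at most $d$.*

*(a) $\mathcal D$ is represented by the $n$ equations $f_i=0$, with the activation sets (1), together with at most $(2n)^d$ further constraints.*

*(b) If $d=0$, then $\mathcal D$ is represented by an SCM.*

*Moreover, for $1\le d\le n-1$ there is a $C^\infty$ system of corank at most $d$ with $\chi(\mathcal D)\ge\binom nd$. The worst-case number of constraints is therefore $\Theta(n^d)$ for each fixed $d\ge1$.*

*Proof.* (a) Let $\mathbb F$ be a field of characteristic two with $n<|\mathbb F|\le2n$. Choose distinct nonzero $\alpha_1,\dots,\alpha_n\in\mathbb F$. As in [14], define

$$c(I)=\Big(\sum_{i\in I}\alpha_i^{2j-1}\Big)_{j=1,\dots,d}\in\mathbb F^d.$$

Suppose that $c(I)=c(J)$. Then $\sum_{i\in I\triangle J}\alpha_i^j=0$ for odd $j<2d$, and by squaring for all $1\le j\le2d$. If $0<|I\triangle J|\le2d$, this contradicts the invertibility of a Vandermonde matrix. Thus $I=J$ or $|I\triangle J|>2d$.

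Call $J$ *compatible* with $(x,k)$ if $V(x,k)\subseteq J$ and $|J\setminus V(x,k)|\le d$. Two compatible targets differ in at most $2d$ elements, so $c$ is injective on them. For each $\gamma\in\mathbb F^d$, add a constraint with activation set $\{I:c(I)=\gamma\}$ and function

$$
g_\gamma(x,e)=\begin{cases}0&\text{if }(x,e)\in Q_J\text{ for a compatible }J\text{ with }c(J)=\gamma,\\1&\text{otherwise.}\end{cases}
$$

Fix $I$. Both $Z_I$ and $Q_I$ lie in $\{V\subseteq I\}$, which is the set where the active equations $f_i=0$ hold. By Lemma 5, the target $I$ is compatible with every point of this set outside an $I$-negligible set. At such a point, $g_{c(I)}=0$ holds exactly when $(x,e)\in Q_I$. Hence $Z_I\triangle Q_I$ is $I$-negligible.

(b) For $d=0$ there is a single added function $g\ge0$, and it is always active. The structural equations

$$x_i=x_i+f_i(x,k)^2+g(x,e),\qquad i\in[n],$$

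give the same set $Z_I$ for every $I\ne[n]$. For $I=[n]$ they give $\Omega=Q_{[n]}$.

The system for the lower bound is constructed in Section B of the supplementary material. □

Part (b) applies to every system $\dot x=h(x)+k$ in which $h$ is $C^1$ and $K$ has a density, however many equilibria it has.

**Example 4.** Consider the bistable switch

$$\dot x_1=2\tanh x_2-x_1+k_1,\qquad\dot x_2=2\tanh x_1-x_2+k_2,$$

where $K$ is uniform on a small disk around zero. There are three fixed points, and the initial conditions determine which is reached. All three lie in $Q_{\{1\}}\cap Q_{\{2\}}$, but for each $e$ at most one lies in $Q_\emptyset$. Pointwise reversibility therefore fails for almost every $e$. Nevertheless, the system is represented by an SCM, by Theorem 3(b).

## 5 CONCLUSION

The theorem of Blom and Mooij guarantees that the equilibria of a dynamical system have a GSCM representation. For representations that are correct almost surely under each intervention, we characterized the possible activation sets and showed that the least number of constraints is the chromatic number of the conflict graph. For tame systems, conflicts are exactly the pairs with a witness, which gives an exact criterion for an SCM to suffice. For systems of corank at most $d$, polynomially many constraints are enough when $d$ is fixed, and the exponent $d$ is optimal for $d\ge1$.

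These results concern the number of constraints and their activation sets. As in the general construction of [1], the constraint functions are built from the limits of the system, and they need not be continuous or easy to compute. Our lower bounds are not claimed for models that match the equilibria only in distribution. We also leave open whether tameness can be dropped from Theorem 2(c).

## References

[1] T. Blom and J. M. Mooij, "Generalized structural causal models," arXiv:1805.06539v1, 2018.

[2] T. Blom, S. Bongers, and J. M. Mooij, "Beyond structural causal models: Causal constraints models," in *Proceedings of UAI 2019*, PMLR, vol. 115, pp. 585–594, 2020.

[3] J. M. Mooij, D. Janzing, and B. Schölkopf, "From ordinary differential equations to structural causal models: the deterministic case," in *Proceedings of UAI*, pp. 440–448, 2013.

[4] S. Bongers, P. Forré, J. Peters, and J. M. Mooij, "Foundations of structural causal models with cycles and latent variables," *Annals of Statistics*, vol. 49, no. 5, 2021.

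[5] S. Peters and J. Y. Halpern, "Causal modeling with infinitely many variables," arXiv:2112.09171, 2021.

[6] J. M. Mooij, "Causal reasoning with bipartite graphical causal models," arXiv:2608.19831, 2026.

[7] D. Galles and J. Pearl, "An axiomatic characterization of causal counterfactuals," *Foundations of Science*, vol. 3, 1998.

[8] J. Y. Halpern, "Axiomatizing causal reasoning," *Journal of Artificial Intelligence Research*, vol. 12, 2000.

[9] D. Ibeling and T. Icard, "Comparing causal frameworks: Potential outcomes, structural models, graphs, and abstractions," arXiv:2306.14351, 2023.

[10] R. D. Gill and J. M. Robins, "Causal inference for complex longitudinal data: the continuous case," *Annals of Statistics*, vol. 29, no. 6, pp. 1785–1811, 2001.

[11] S. Fiorini, V. Kaibel, K. Pashkovich, and D. O. Theis, "Combinatorial bounds on nonnegative rank and extended formulations," *Discrete Mathematics*, vol. 313, 2013.

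[12] W. Arveson, "Operator algebras and invariant subspaces," *Annals of Mathematics*, vol. 100, 1974.

[13] H. G. Kellerer, "Duality theorems for marginal problems," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, vol. 67, 1984.

[14] R. C. Bose and D. K. Ray-Chaudhuri, "On a class of error correcting binary group codes," *Information and Control*, vol. 3, 1960.

[15] P. Hartman, *Ordinary Differential Equations*. Wiley, 1964.

[16] A. S. Kechris, *Classical Descriptive Set Theory*. Springer, 1995.

[17] M. Sion, "On general minimax theorems," *Pacific Journal of Mathematics*, vol. 8, 1958.

# Supplementary Material

## A Sufficient conditions for tameness

Here we prove Lemma 4. Since $\Omega$ is open in a Euclidean space, its open subsets, its closed subsets, and its intersections with semi-algebraic sets are σ-compact. In case (i) we can therefore take $R_I=Q_I$ and $R'_I=\Omega\setminus Q_I$.

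For case (ii), fix $I$. Choose increasing compact sets $\mathcal C_j\subseteq\mathcal X$ such that each compact subset of $\mathcal X$ lies in one of them. For $(x,e)\in\Omega$, let $y(t)$ be the solution under $\mathrm{do}(I,x_I)$ at $e$, and let $\tau$ be its lifetime.

**Convergent solutions.** Let $F_j$ be the set of $(x,e)$ such that $\tau=\infty$, the solution stays in $\mathcal C_j$, and

$$\|y(t)-x\|\le j\,r(t)\qquad\text{for all }t\ge j.$$

This set is closed in $\Omega$. Indeed, by continuous dependence the solution at a limit point stays in $\mathcal C_j$ during its lifetime. It therefore exists for all $t\ge0$ and satisfies the same inequality. So $R_I=\bigcup_jF_j$ is a σ-compact subset of $Q_I$. The set

$$F'=\{(x,e):(x',e)\in R_I\text{ for some }x'\ne x\text{ with }x'_I=x_I\}$$

is disjoint from $Q_I$. It is σ-compact because it is a projection of a σ-compact set.

**Other solutions.** Let $F''_j$ be the set of $(x,e)$ such that for each $t\ge j$, either $\tau\le t+1/r(t)$ or $y$ has diameter at least $1/j$ on $[t,t+1/r(t)]$. Its complement is open, by lower semicontinuity of $\tau$ and continuous dependence. The solutions belonging to $F''_j$ do not converge, so $F''_j$ is disjoint from $Q_I$.

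Put $R'_I=F'\cup\bigcup_jF''_j$. By hypothesis, for each $\xi$ and almost every $e$, every point $(x,e)$ with $x_I=\xi$ lies in $R_I\cup R'_I$. Hence the system is tame. □

## B A system that needs $\binom nd$ constraints

Here we prove the lower bound in Theorem 3. Let $1\le d\le n-1$.

**The system.** Let $H\subseteq\mathbb R^n$ be the space of vectors $(w(1),\dots,w(n))$, where $w$ is a real polynomial of degree less than $d$. It contains $\mathbf 1$, and the projection $H\to\mathbb R^J$ is bijective whenever $|J|=d$. Let $\Pi$ be the orthogonal projection onto $H^\perp$.

List the targets of size $d$ as $I_1,\dots,I_q$, where $q=\binom nd$, and put $z_\ell=\ell\,\mathbf 1_{I_\ell}$. The closed balls of radius $1/4$ around these points are disjoint. Using bump functions, choose a $C^\infty$ map $h:\mathbb R^n\to\mathbb R^n$ with

$$
h(x)=\begin{cases}z_\ell-x&\text{if }\|x-z_\ell\|\le1/8,\\-\Pi x&\text{if }\|x-z_\ell\|\ge1/4\text{ for all }\ell.\end{cases}
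$$

Let $f(x,k)=h(x)+\Pi k$ and $X^0=0$, and let $K$ be uniform on the ball of radius $1/32$ around zero in $\mathbb R^n$. The matrix $\partial f/\partial k=\Pi$ has rank $n-d$, so the system has corank at most $d$.

**The witnesses.** Fix $\ell$. Let $U$ be uniform on the ball of radius $1/32$ around zero in $H$, independently of $K$, and put

$$X=\ell\,\mathbf 1+K+U.$$

For $|J|=d$, the vector $X_J$ has a density given $K$. The law of $(X,\boldsymbol E)$ is therefore $J$-free, with a Gaussian $\pi$ in Definition 4. Also $\|X-\ell\,\mathbf 1\|\le1/16$.

Let $|J|=d$ and $J\ne I_\ell$. Each $z_{\ell'}$ has a coordinate in $J$ that differs from $\ell$ by at least one. For $\ell'\ne\ell$ any coordinate in $J$ will do, and for $\ell'=\ell$ we take one in $J\setminus I_\ell$. The slice $\{x_J=X_J\}$ thus misses all the balls of radius $1/4$, and on it $f=-\Pi(x-K)$.

The principal submatrix of $\Pi$ on $[n]\setminus J$ is positive definite, since no nonzero vector of $H$ vanishes on $J$. Under $\mathrm{do}(J,X_J)$ the system therefore converges to its unique fixed point in the slice. This point is $X$, because $X-K\in H$. Hence $(X,\boldsymbol E)\in Q_J$.

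Under $\mathrm{do}(I_\ell,X_{I_\ell})$, the remaining coordinates are

$$x_i(t)=(1-\exp(-t))(\Pi K)_i,\qquad i\notin I_\ell.$$

Indeed, this trajectory stays within $1/16+1/32<1/8$ of $z_\ell$, where it solves the equations. These coordinates are at most $1/32$ in absolute value, while those of $X$ are at least $15/16$. Since $d<n$, it follows that $(X,\boldsymbol E)\notin Q_{I_\ell}$.

We have found a witness for $(\{I_j:j\ne\ell\},I_\ell)$ for every $\ell$. These $\binom nd$ conflicts are pairwise adjacent, so $\chi(\mathcal D)\ge\binom nd$. □
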